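# How Much Can Input Design Help? Sharp Limits for Spectral Recovery of Convolution Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a convolution kernel is learned from input-output data, the inputs determine the forward operator, so they can be designed to speed up convergence. We determine how far this can go for kernels in a Sobolev ball $H^\beta$ on an interval, under white noise of level $\sigma$. We optimize over all inputs of bounded power with a shift-invariant normal operator, and allow them to depend on $\sigma$. Up to logarithms, the best mean-squared error is $\sigma^{2b/(b+1)}$. Here $b=\min(\beta,2)$ for Tikhonov regularization with any fixed penalty $(\mathcal A^\top\mathcal A)^{-s}$, $b=\min(\beta,3)$ for arbitrary spectral filters, and $b=\beta$ for arbitrary estimators. The ceilings $4/3$ and $3/2$ on the first two exponents already hold for the single kernel $e^y$, even with oracle tuning. Shift invariance cannot be dropped: if the observation window cuts off the responses to two suitable pulses, spectral cut-off attains $b=\beta$.

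## 1. Introduction

In system identification and in nonlocal models, an unknown kernel is often inferred from the responses to chosen inputs. The basic example is
$$R_\phi[u](x)=\int_{\mathcal S}\phi(y)\,u(x-y)\,dy,\qquad x\in\Omega,$$
where $\mathcal S$ and $\Omega$ are bounded intervals. The forward operator $\mathcal A:\phi\mapsto(R_\phi[u_m])_{m\le M}$ is under the experimenter's control.

Wang, Lu and Yu [16] use this freedom to optimize the roughness of the inputs. Suppose that the eigenvalues of $\mathcal A^\top\mathcal A$ decay like $k^{-\gamma}$ and that the kernel has smoothness $\beta$ in the eigenbasis. They bound the error of Tikhonov regularization with penalty $(\mathcal A^\top\mathcal A)^{-s}$ by a power of $\sigma$. The exponent peaks at $\gamma=\beta/(s+1)$, with value
$$p_{\rm peak}=\frac{4\beta}{2\beta+1+\beta/(s+1)}.\tag{1.1}$$
They leave open the case of a kernel that is not aligned with the eigenbasis.

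Roughness is only one design parameter. One can also choose individual frequencies, create spectral gaps and reshape the eigenfunctions, all in a way that depends on the noise level. We therefore ask: *for kernels that are smooth in the ordinary sense, what is the best rate that such designs can give?*

**Related work.** The penalties $(\mathcal A^\top\mathcal A)^{-s}$ and their small-noise analysis are due to Lang and Lu [9]. Zhang, Wang and Lu [18] prove minimax rates, and Li, Lu and Zhang [10] attain them with a divide-and-conquer Tikhonov method, up to its saturation level. These works, like [16], prescribe the spectral decay and measure smoothness in the eigenbasis. Their saturation is the classical kind [4], which a larger $s$ postpones.

Boundary conditions are known to limit rates for a given operator. See Rice and Rosenblatt [12] for smoothing splines and deconvolution, and Karvonen, Santin and Wenzel [8] for kernel interpolation; see also [17] for inverse and saturation theorems. Optimal inputs for finite impulse response models are studied in [11, 15]. We know of no earlier saturation bound that is uniform over noise-dependent inputs.

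**Main results.** For shift-invariant designs of bounded power, Theorem 3.2 gives the exact exponent of $\sigma$ in the best worst-case error over the unit ball of $H^\beta(\mathcal S)$.

| Estimator class | Best exponent | Saturates at |
|---|---|---|
| Tikhonov, any fixed $s\ge0$ | $\min\{2\beta/(\beta+1),\ 4/3\}$ | $\beta=2$ |
| All spectral filters | $\min\{2\beta/(\beta+1),\ 3/2\}$ | $\beta=3$ |
| All estimators | $2\beta/(\beta+1)$ | never |

The last row is a benchmark of classical type. The first two rows are the main results.

**Contributions.**

(1) We bound from below the mass that $e^y$ places on the small eigenvalues of every shift-invariant design of bounded power. No decay or regularity of the spectrum is assumed.

(2) We construct trigonometric inputs that attain both resulting ceilings up to logarithms. With these noise-dependent inputs, ridge regression ($s=0$) beats (1.1) for every $\beta>1$, without any alignment assumption.

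(3) We construct transient inputs that are not shift-invariant and remove the saturation of spectral cut-off.

**Notation.** The norm $\|\cdot\|$ is that of $L^2(\mathcal S)$, and $(\cdot,\cdot)$ is the Hermitian inner product. We write $\lesssim$ and $\asymp$ for bounds up to constants, and $\approx$ for two-sided bounds up to constants and powers of $|\log\sigma|$. Constants may depend on $\beta$ and $s$, but never on the design.

Section 2 sets up the problem, Section 3 states the theorems, and Section 4 describes the inputs. Section 5 lists open questions. The proofs are in the appendices.

## 2. Mathematical framework

### 2.1. Problem setting

We rescale so that $\mathcal S=[-1,1]$. A *design* consists of a window $\Omega$ and real inputs $u_1,\dots,u_M$. Its normal operator $L=\mathcal A^\top\mathcal A$ has integral kernel
$$G(y,y')=\frac1M\sum_{m=1}^M\int_\Omega u_m(x-y)\,u_m(x-y')\,dx.$$
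The design is *admissible* if it satisfies the power constraint $G(y,y)\le1$ on $\mathcal S$. In that case $\operatorname{tr}L\le2$.

The outputs are observed in Gaussian white noise as in [16], with the factor $M^{-1/2}$ absorbed into $\sigma$. Let $(\lambda_k,\psi_k)$ be the orthonormal eigenpairs of $L$ with $\lambda_k>0$, and let $c_k=(\phi_*,\psi_k)$ for the true kernel $\phi_*$. The data are equivalent to
$$\tilde c_k=c_k+\sigma\lambda_k^{-1/2}\zeta_k,\qquad \zeta_k\ \text{i.i.d. standard normal}.$$

### 2.2. Spectral estimators

A *spectral filter* is any function $w:(0,\infty)\to[0,1]$. It defines the estimator $\hat\phi_w=\sum_kw(\lambda_k)\tilde c_k\psi_k$. The Tikhonov estimator with penalty operator $\lambda^2L^{-s}$ corresponds to
$$w_\tau(x)=\frac{x^{s+1}}{x^{s+1}+\tau^{s+1}},\qquad \tau^{s+1}=\lambda^2,$$
and we denote it by $\hat\phi_\tau$. Its effective dimension is $d(\tau)=\sum_kw_\tau(\lambda_k)$. Since $w_\tau(x)\le x/\tau$, admissible designs satisfy $d(\tau)\le2/\tau$.

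### 2.3. From inputs to spectral measures

**Definition 2.1.** A design is *shift-invariant* if
$$G(y,y')=\int e^{i\xi(y-y')}\,d\mu(\xi)$$
for an even finite positive measure $\mu$. It is then admissible when $\mu(\mathbb R)\le1$.

This class contains any finite family of inputs whose periods divide $|\Omega|$. It also contains compactly supported inputs whose whole response lies in $\Omega$. Our lower bounds use only $\mu$, so they apply as well to the large-sample operator of mean-square continuous stationary inputs, and to that of the Fourier model of [16] when its power is finite.

Conversely, suppose that $\mu$ is supported on $\frac\pi2\mathbb Z$. It is then realized with $M=1$ and $\Omega=[0,4]$ by
$$u(x)=\tfrac12\sum_\xi\mu(\{\xi\})^{1/2}e^{i\xi x}.\tag{2.1}$$

## 3. Optimal rates in the small-noise limit

Let $E_t$ be the spectral projection of $L$ for $[0,t]$, including the null space. Set
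$$T(t)=\|E_t\,e^y\|^2,\qquad \mathcal N(t)=\#\{k:\lambda_k>t\}.$$

**Theorem 3.1 (Spectral mass of the exponential).** There is an absolute constant $t_0>0$ such that, for every admissible shift-invariant design and every $0<t\le t_0$,
$$T(t)\ \ge\ \frac{t}{\ell^{14}\,\bigl(1+\mathcal N(t/\ell^6)\bigr)^2},\qquad \ell=\log(1/t).\tag{3.1}$$

Define
$$\mathcal R(\sigma)=\inf_{\text{design}}\ \inf_{\hat\phi}\ \sup_{\|\phi_*\|_{H^\beta(\mathcal S)}\le1}\mathbb E\|\hat\phi-\phi_*\|^2,$$
where the designs are admissible and shift-invariant. We write $\mathcal R_{\rm Tik}$, $\mathcal R_{\rm filt}$ or $\mathcal R_{\rm all}$ when $\hat\phi$ ranges over the $\hat\phi_\tau$, the $\hat\phi_w$, or all estimators.

**Theorem 3.2 (Optimal rates).** Fix $\beta>0$ and $s\ge0$, and let $p(b)=2b/(b+1)$. As $\sigma\to0$,
$$\mathcal R_{\rm Tik}\approx\sigma^{p(\min(\beta,2))},\qquad \mathcal R_{\rm filt}\approx\sigma^{p(\min(\beta,3))},\qquad \mathcal R_{\rm all}\asymp\sigma^{p(\beta)}.$$
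Moreover, let $\phi_*(y)=e^y$. For every admissible shift-invariant design and all $\sigma$ below an absolute constant,
$$\mathbb E\inf_{\tau>0}\|\hat\phi_\tau-\phi_*\|^2\gtrsim\frac{\sigma^{4/3}}{|\log\sigma|^{26+12s}},\qquad 
\mathbb E\inf_{w}\|\hat\phi_w-\phi_*\|^2\gtrsim\frac{\sigma^{3/2}}{|\log\sigma|^{26}}.\tag{3.2}$$

The infima in (3.2) are inside the expectations. The bounds therefore cover every data-driven parameter choice, and also the oracle used in the experiments of [16].

The two ceilings can be read informally from (3.1). Resolving the spectrum down to level $t$ costs variance $\sigma^2/t$ and leaves squared bias $t/\mathcal N^2$. The power constraint gives $\mathcal N\lesssim1/t$, which leads to $3/2$. A Tikhonov filter must also retain all the larger eigenvalues, at variance cost $\sigma^2\mathcal N^2$. This leads to $4/3$.

**Remark 3.3 (Comparison with the roughness optimum).** For $s=0$, (1.1) equals $4\beta/(3\beta+1)$. This is strictly below $p(\min(\beta,2))$ for every $\beta>1$. For $s>0$ and $\beta>1+1/s$, (1.1) exceeds $4/3$. In that range, no admissible shift-invariant design extends the peak rate of [16] to the full Sobolev ball. Once the design is optimized in this class, all values of $s$ have the same exponent.

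**Theorem 3.4 (Transient inputs).** Fix $\beta>0$. For every small $\sigma$ there is an admissible design with $M=3$ for which spectral cut-off has error $O(\sigma^{p(\beta)})$ on the unit ball of $H^\beta(\mathcal S)$. No admissible design and no estimator achieve a smaller order. For each fixed $s\ge0$, designs of the same form give $\hat\phi_\tau$ the error $O(\sigma^{2\beta/(\beta+1+\beta/(s+1))})$.

The last exponent exceeds $4/3$ when $\beta(s-1)>2(s+1)$. Thus neither saturation statement in Theorem 3.2 holds in general without shift invariance.

## 4. Explicit input designs

All three designs use $\Omega=[0,4]$. They are analyzed in Appendix C.

The first two share a template. The functions $e_k=e^{i\pi ky}/\sqrt2$, $k\in\mathbb Z+\frac12$, form an orthonormal basis of antiperiodic functions on $\mathcal S$. For an integer $n\ge1$, add the three orthonormal functions $v_j=e^{i\pi jy}/\sqrt2$, $j\in\{0,\pm n\}$. Take
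$$L=\sum_{|k|<N}h_k\,e_k\otimes e_k+\frac13\sum_{j}v_j\otimes v_j,\qquad h_k=h_{-k}>0,\quad\sum_kh_k=1.\tag{4.1}$$
This operator is admissible and shift-invariant, and (2.1) realizes it with one input.

The extra functions correct the boundary behavior of the Fourier basis. That device is classical [5, 13]. The difficulty here is to control the small eigenvalues it creates.

### 4.1. A design for Tikhonov regularization

Take
$$n=\lceil N^{3/4}\rceil,\qquad h_k\ \propto\ \frac1{|k|}+\frac1{|k-n|}+\frac1{|k+n|}.$$
A smaller $n$ would create eigenvalues that are too small. A larger $n$ would spoil the approximation of $H^2$.

### 4.2. A design for general filters

Take $n=1$ and $N=2^J$ with $J$ even. Split the half-integers with $|k|<N$ into the blocks $I_0=\{\pm\frac12\}$ and $I_i=\{2^{i-1}<|k|<2^i\}$, $1\le i\le J$. Set
$$h_k=\eta_i:=\frac{2^{-i}}{J+2}\qquad(k\in I_i).$$
The filter keeps the eigenvalues that are at least $c/(NJ^2)$, except the values $\eta_i$ with $i>J/2$. These values have large multiplicity, but their eigenspaces carry almost none of a smooth kernel.

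### 4.3. A transient design

Fix an integer $m\ge\beta$ and let $n$ be large. With $D=d/dy$, define $W=(-D)^m(n-D)^{-m}$ on $L^2(\mathbb R)$. Then $\|W\|\le1$ and
$$Wf(y)=f(y)-\int_0^\infty a(v)f(y+v)\,dv,\qquad a(v)=n\,\pi_m(nv)e^{-nv},$$
where $\pi_m$ is a fixed polynomial. Let $u_1$ be given by (2.1) with
$$\mu(\{\xi\})=\tfrac14\Bigl[1-\Bigl(\frac{\xi^2}{\xi^2+n^2}\Bigr)^m\Bigr],\qquad\xi\in\tfrac\pi2\mathbb Z.$$
With $\tilde a=a\mathbf 1_{[0,1]}$, let $u_2(x)=\tilde a(5-x)$ and $u_3(x)=\tilde a(x+1)$. Finally, multiply all three inputs by $\sqrt{3h}$, where $h=c/n$ and $c$ is small.

The window sees only one end of the response to each pulse. These partial responses repair the two boundary layers of the periodic part.

## 5. Discussion and conclusion

Among shift-invariant designs of bounded power, Tikhonov regularization can exploit exactly two derivatives of a convolution kernel, and spectral filtering exactly three. The obstruction is the position of the eigenfunctions relative to the endpoints of the kernel's support. It does not conflict with the faster rates that hold under source conditions in the eigenbasis.

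Several questions are not settled here. We have not optimized the logarithms, and our upper bounds use inputs that depend on $\sigma$. For nondecreasing filters, Theorem 3.2 only places the best exponent between $p(\min(\beta,2))$ and $p(\min(\beta,3))$. For $\beta>2$, we do not know the best Tikhonov exponent over all transient designs. The nonlocal operator of [16] is not covered.

## References

[1] P. Borwein and T. Erdélyi, *Nikolskii-type inequalities for shift invariant function spaces*, Proc. Amer. Math. Soc., 134 (2006).

[2] S. A. Denisov, *Continuous analogs of polynomials orthogonal on the unit circle and Krein systems*, Int. Math. Res. Surv. (2006).

[3] T. E. Duncan, *On the calculation of mutual information*, SIAM J. Appl. Math., 19 (1970).

[4] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

[5] R. L. Eubank and P. Speckman, *Curve fitting by polynomial-trigonometric regression*, Biometrika, 77 (1990).

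[6] T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc., 56 (1960).

[7] T. Kailath and A. H. Sayed, *Displacement structure: theory and applications*, SIAM Rev., 37 (1995).

[8] T. Karvonen, G. Santin and T. Wenzel, *General superconvergence for kernel-based approximation*, arXiv:2505.11435.

[9] Q. Lang and F. Lu, *Small noise analysis for Tikhonov and RKHS regularizations*, arXiv:2305.11055.

[10] H. Li, F. Lu and S. Zhang, *A divide-and-conquer method for learning convolution kernels in operators*, arXiv:2612.50158.

[11] B. Mu and T. Chen, *On input design for regularized LTI system identification: power-constrained input*, arXiv:1708.05539.

[12] J. Rice and M. Rosenblatt, *Smoothing splines: regression, derivatives and deconvolution*, Ann. Statist., 11 (1983).

[13] D. L. Russell, *On exponential bases for the Sobolev spaces over an interval*, J. Math. Anal. Appl., 87 (1982).

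[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[15] S. Tu, R. Boczar, A. Packard and B. Recht, *Non-asymptotic analysis of robust control from coarse-grained identification*, arXiv:1707.04791.

[16] J. Wang, F. Lu and Y. Yu, *When rough data helps: a phase transition in convergence rates for kernel recovery in integral operators*, arXiv:2606.17672.

[17] T. Wenzel, *Sharp inverse statements for kernel approximation: superconvergence and saturation*, arXiv:2601.01808.

[18] S. Zhang, X. Wang and F. Lu, *Minimax rates for learning kernels in operators*, arXiv:2502.20368.

## Appendix A. Proof of Theorem 3.1

We study the endpoint values of the ridge residuals of $\cosh$ and $\sinh$ at a complex parameter $z$. If $T(t)$ were too small, these two values would be nearly analytic on an annulus, and their product would wind once around the origin. A boundary estimate forces each factor to wind at least once, which is a contradiction.

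Throughout, $t$ is small, constants are absolute, and
$$\ell=\log(1/t),\qquad h=t/\ell^6,\qquad B=\ell\,(1+\mathcal N(h))^{1/2}.$$
Note that $\log(1/h)\le2\ell$. Also $\log B\lesssim\ell$, because $\mathcal N(h)\le2/h$.

For a finite complex measure $a$ on $\mathcal S$, write $\hat a(\xi)=\int e^{-i\xi y}da$ and $\langle a,f\rangle=\int f\,da$. This pairing is bilinear. A function $f$ on $\mathcal S$ is identified with the measure $f\,dy$. For an even finite measure $\nu\ge0$, set
$$L_\nu a(y)=\int e^{i\xi y}\hat a(\xi)\,d\nu(\xi),\qquad y\in\mathcal S.$$
Then $L=L_\mu$ and $\langle b,L_\nu a\rangle=\int\hat b(-\xi)\hat a(\xi)\,d\nu=\langle a,L_\nu b\rangle$.

The first lemma is a Nikolskii-type inequality in the spirit of [1]. Its determinant step is the identity between information and filtering error [3].

**Lemma A.1.** There is a splitting $\mu=\mu_1+\mu_2$ into even positive measures such that $L_i=L_{\mu_i}$ satisfy
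$$\|L_2\|\lesssim h,\qquad \sup_\eta\int\frac{d\mu_2(\xi)}{1+|\xi-\eta|}\lesssim h\ell,\tag{A.1}$$
$$|\langle a,L_1f\rangle|\lesssim B\,\|\hat a\|_\infty\bigl(\|Lf\|+h\|f\|\bigr)\tag{A.2}$$
for all measures $a$ on $\mathcal S$ and all $f\in L^2(\mathcal S)$.

*Proof.* Let $\Delta_j=\{j\le|\xi|<j+1\}$ for $j\ge0$. If $\nu(\Delta_j)\le4h$ for all $j$, then $\|L_\nu\|\lesssim h$, because
$$\int|\hat f|^2d\nu\le4h\sum_j\sup_{\Delta_j}|\hat f|^2\lesssim h\|\hat f\|_{H^1(\mathbb R)}^2\lesssim h\|f\|^2.$$
Let $\Lambda=\{j:\mu(\Delta_j)>4h\}$, and let $\mu_1$ be the restriction of $\mu$ to $\bigcup_{j\in\Lambda}\Delta_j$. This gives the first bound in (A.1). For the second, the region $|\xi-\eta|\le1/h$ contributes $O(h\ell)$, and its complement contributes at most $h$.

*Size of $\Lambda$.* Let $\nu=\sum_{j\in\Lambda}4h\,\mu|_{\Delta_j}/\mu(\Delta_j)$, so that $\nu\le\mu$. Then $\operatorname{tr}L_\nu=8h|\Lambda|$. Since $\nu([j,j+1))\ge2h$ for $j\in\Lambda$,
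$$\operatorname{tr}L_\nu^2=\iint\frac{4\sin^2(\xi-\eta)}{(\xi-\eta)^2}\,d\nu\,d\nu\ge16\sin^2(1)\,h^2|\Lambda|\ge11h^2|\Lambda|.$$
Since $L_\nu\le L$, at most $\mathcal N(h)$ eigenvalues of $L_\nu$ exceed $h$. Hence $\operatorname{tr}L_\nu^2\le8h^2|\Lambda|+Ch^2\mathcal N(h)$, and so $|\Lambda|\lesssim\mathcal N(h)$.

*An endpoint inequality.* In $L^2(\mu_1)$, let $k_y(\xi)=e^{i\xi y}$ and $C_I=\int_Ik_y\otimes k_y\,dy$. We claim that $g(y)=(v,k_y)$ satisfies
$$|g(0)|^2\lesssim B^2\bigl(\|g\|_{L^2(I)}^2+h^2\|v\|_{L^2(\mu_1)}^2\bigr)\tag{A.3}$$
for $I=[-\frac12,0]$, and hence by reflection for $I=[0,\frac12]$. By Cauchy–Schwarz, it suffices to show that $\Gamma:=((h^2+C_{[-1/2,0]})^{-1}k_0,k_0)\lesssim B^2$.

For $0<y\le\frac12$, unitary translation and operator monotonicity give
$$\frac d{dy}\log\det(1+h^{-2}C_{[0,y]})=\bigl((h^2+C_{[0,y]})^{-1}k_y,k_y\bigr)=\bigl((h^2+C_{[-y,0]})^{-1}k_0,k_0\bigr)\ge\Gamma.$$
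Thus $\Gamma\le2\log\det(1+h^{-2}C_{[0,1/2]})$.

On each of the $2|\Lambda|$ unit intervals carrying $\mu_1$, take $m=\lceil4\ell\rceil$ terms of the Taylor series of $k_y$ in $\xi$. Every $k_y$ with $0\le y\le\frac12$ then lies within $2^{-m}\le h$ of one fixed subspace of dimension at most $2m|\Lambda|$. So the eigenvalues of $C_{[0,1/2]}$ after the first $2m|\Lambda|$ sum to at most $h^2$, and all its eigenvalues are at most $1$. The log-determinant is therefore at most $2m|\Lambda|\log(1+h^{-2})+1\lesssim B^2$. This proves (A.3).

*Proof of (A.2).* Multiplication by a fixed smooth cutoff increases $\|\hat a\|_\infty$ by at most a constant factor. By a partition of unity and symmetry, we may assume that $a$ is supported in $[-\frac12,1]$. Apply (A.3) on $I=[0,\frac12]$ with $v(\xi)=\hat f(\xi)\hat a(-\xi)$. For $y\in I$,
$$g(y)=\int (L_1f)(y'-y)\,da(y').$$
Thus $g(0)=\langle a,L_1f\rangle$, and Plancherel's theorem gives $\|g\|_{L^2(I)}\le\|\hat a\|_\infty\|L_1f\|$. Finally, $\|v\|_{L^2(\mu_1)}\lesssim\|\hat a\|_\infty\|f\|$ and $\|L_1f\|\le\|Lf\|+Ch\|f\|$. ∎

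For $z\notin(-\infty,0]$, put $\kappa=\kappa(z)=1/\cos(\frac12\arg z)$. Then
$$|x+z|\ge\frac{x+|z|}{\kappa}\quad(x\ge0),\qquad \bigl||z|+z\bigr|=\frac{2|z|}{\kappa}.\tag{A.4}$$
With $\delta^\pm=\delta_1\pm\delta_{-1}$, define
$$g_z^\pm=(L+z)^{-1}L\delta^\pm,\qquad \tilde g_z^\pm=(L_2+z)^{-1}L_2\delta^\pm.$$
The second function is analytic for $|z|>\|L_2\|$. For $0<\varepsilon\le1$, let $\theta_\varepsilon(y)=(1-(1-y)/\varepsilon)_+$ on $\mathcal S$.

**Lemma A.2.** For $|z|\ge t/\ell^4$ with $z\notin(-\infty,0]$,
$$\|g_z^\pm-\tilde g_z^\pm\|\lesssim\kappa B,\qquad|\langle\theta_\varepsilon,g_z^\pm\rangle|\lesssim\kappa B\sqrt\varepsilon+1/\ell.$$

*Proof.* The Fourier transforms of $\mathbf 1_{\mathcal S}$ and $\theta_\varepsilon$ are $O(1/(1+|\xi|))$, uniformly in $\varepsilon$. So (A.1) gives
$$\|\widehat{L_2a}\|_\infty+|\langle\theta_\varepsilon,L_2a\rangle|\lesssim h\ell\,\|\hat a\|_\infty.$$
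Since $h\ell/|z|\le1/\ell$, the measure
$$a_z=\delta^\pm-\tilde g_z^\pm=\sum_{j\ge0}(-L_2/z)^j\delta^\pm$$
satisfies $\|\hat a_z\|_\infty\lesssim1$. As $\tilde g_z^\pm=L_2a_z/z$, we get $|\langle\theta_\varepsilon,\tilde g_z^\pm\rangle|\lesssim1/\ell$.

Next, $(L+z)(g_z^\pm-\tilde g_z^\pm)=L_1a_z$. By (A.2) and (A.4), every $f\in L^2(\mathcal S)$ satisfies
$$|\langle f,g_z^\pm-\tilde g_z^\pm\rangle|=|\langle a_z,L_1(L+z)^{-1}f\rangle|\lesssim\kappa B\|f\|.$$
Both claims follow, since $\|\theta_\varepsilon\|\le\sqrt\varepsilon$. ∎

Write $\phi=e^y$, $\phi_+=\cosh y$ and $\phi_-=\sinh y$. Let
$$r_z^\pm=z(L+z)^{-1}\phi_\pm,\qquad\rho_\pm(z)=r_z^\pm(1).$$
Because $L$ commutes with reflection, $r_z^+$ is even and $r_z^-$ is odd. The next identities are forms of the displacement relation [7] and of the Christoffel–Darboux formula for Krein systems [2].

**Lemma A.3.** For $z\notin(-\infty,0]$,
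$$\rho_\pm(z)=\phi_\pm(1)-\tfrac12\langle\phi_\pm,g_z^\pm\rangle,\tag{A.5}$$
$$\rho_\pm(z)\bigl(1-\langle\theta_\varepsilon,g_z^\mp\rangle\bigr)=\langle\theta_\varepsilon',r_z^\pm\rangle+\langle\theta_\varepsilon,r_z^\mp\rangle,\tag{A.6}$$
$$2\rho_+(z)\rho_-(z)=z\langle\phi,(L+z)^{-1}\phi\rangle.\tag{A.7}$$

*Proof.* Identity (A.5) follows from $r_z^\pm=\phi_\pm-L(L+z)^{-1}\phi_\pm$ and parity.

For $f\in C^1(\mathcal S)$, a change of variables in the convolution gives
$$(Lf)'=Lf'-f(1)L\delta_1+f(-1)L\delta_{-1}.\tag{A.8}$$
Hence $L$ is compact on $C^1(\mathcal S)$, and $r_z^\pm\in C^1$ by the Fredholm alternative. Differentiating $(L+z)r_z^\pm=z\phi_\pm$ yields
$$(r_z^\pm)'=r_z^\mp+\rho_\pm(z)\,g_z^\mp.$$
Substituting this into $\rho_\pm=\int(\theta_\varepsilon r_z^\pm)'$ gives (A.6).

By (A.8) and integration by parts,
$$\langle f,(Lf)'\rangle=\langle f',Lf\rangle-[f\,Lf]_{-1}^1=-\langle f,(Lf)'\rangle,$$
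so this quantity vanishes. Let $r=r_z^++r_z^-$, and pair the derivative of $(L+z)r=z\phi$ with $r$. Since $\phi'=\phi$, we obtain $\langle r,\phi\rangle=\frac12[r^2]_{-1}^1=2\rho_+\rho_-$. ∎

**Proof of Theorem 3.1.** Write $E=E_t$ and $T=T(t)$. By parity, $\|E\phi_\pm\|\le\sqrt T$. Suppose that (3.1) fails, so that
$$B\sqrt T\le X:=\frac{\sqrt t}{B\ell^5}.$$
The function $F(z)=\langle\phi,(L+z)^{-1}(I-E)\phi\rangle$ is analytic for $|z|<t$. Put $F_0=F(0)$. Then $F_0\ge(\sinh2-T)/2\ge1$, and $|F(z)-F_0|\le F_0/3$ for $|z|\le t/4$. With $Y=B\sqrt{tF_0}$, we have
$$X\le Y,\qquad T\le XY\le tF_0/\ell^5.$$

**Step 1: analytic approximation.** Let $t/\ell^4\le|z|\le t/2$. Splitting the spectrum at $t$ gives
$$\|r_z^\pm\|\le\kappa\sqrt T+\sqrt{tF_0}\lesssim\kappa\sqrt{tF_0}.$$
Use (A.6) and Lemma A.2 with $\sqrt\varepsilon=c/(\kappa B)$ and $c$ small. This gives $|\rho_\pm|\lesssim\kappa^2Y$.

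Define
$$p_\pm(z)=\phi_\pm(1)-\tfrac12\langle(L+z)^{-1}(I-E)\phi_\pm,L\delta^\pm\rangle-\tfrac12\langle E\phi_\pm,\tilde g_z^\pm\rangle.$$
These functions are analytic on the whole annulus, including its intersection with the negative axis. By (A.5) and Lemma A.2,
$$|\rho_\pm-p_\pm|\lesssim\kappa X.\tag{A.9}$$
By (A.7), $2\rho_+\rho_-=zF+O(\kappa T)$. Therefore
$$|p_\pm|\lesssim\kappa^2Y,\qquad|2p_+p_--zF|\lesssim\kappa^3XY.$$

The factors $\kappa$ can be removed on a smaller annulus. Suppose that $f$ is analytic on $R/2\le|z|\le2R$ and $|f|\le\kappa^3$ there. Apply the maximum principle to $(z+R/2)^3(z+2R)^3f$. By (A.4), this gives $|f|\lesssim1$ on $|z|=R$.

Consequently, on the annulus $R_0\le|z|\le R_1$ with $R_0=2t/\ell^4$ and $R_1=t/4$,
$$|p_\pm|\lesssim Y,\qquad 2p_+p_-=zF(z)\bigl(1+O(1/\ell)\bigr).\tag{A.10}$$

**Step 2: one factor is nearly a nonpositive power.** By (A.10), the functions $p_\pm$ have no zeros on this annulus, and their winding numbers sum to $1$. One of them, say $p$, therefore has winding number $-n$ with $n\ge0$. Write
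$$p(z)=z^{-n}\exp\sum_{j\in\mathbb Z}a_jz^j.$$
Again by (A.10), $Y/(\ell^4B^2)\lesssim|p|\lesssim Y$. So $\log|p|$ has oscillation $O(\ell)$.

For $j\ge1$, the $j$th Fourier coefficient of $\log|p|$ on $|z|=R$ is $\frac12(a_jR^j+\overline{a_{-j}}R^{-j})$. Taking $R=R_0$ and $R=R_1$ gives
$$|a_j|R_1^j+|a_{-j}|R_0^{-j}\lesssim\ell.$$
Now fix $R=t/\ell^2$. Both $R/R_1$ and $R_0/R$ are $O(\ell^{-2})$, so for some constant $A$,
$$(z/R)^np(z)=A\bigl(1+O(1/\ell)\bigr)\qquad\text{on }|z|=R.\tag{A.11}$$
By (A.10),
$$|A|\gtrsim RF_0/Y\ge\ell^3X.\tag{A.12}$$

**Step 3: the boundary estimate.** Let $\omega(z)=(1+z/R)^2(z/R)^n$, and let $\operatorname{av}$ denote the mean over $|z|=R$. On this circle $|\omega|=4/\kappa^2$, so all the integrands below are bounded. For $x\ge0$, Cauchy's formula gives
$$\operatorname{av}\frac{\omega(z)\,z}{x+z}=\omega(-x)\mathbf 1_{\{x<R\}}.$$
This function is bounded by $1$ and vanishes for $x>t$. Hence $\|\operatorname{av}(\omega r_z^\pm)\|\le\sqrt T$ for both signs.

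Take (A.6) with the sign belonging to $p$ and with $\sqrt\varepsilon=c/B$. Multiply by $\omega$ and average. The right side is $O(\varepsilon^{-1/2}\sqrt T)=O(X/c)$. By (A.9), (A.11), Lemma A.2 and $\operatorname{av}(1+z/R)^2=1$, the left side is
$$A\bigl(1+O(c+1/\ell)\bigr)+O(X).$$
For a small absolute $c$, we conclude that $|A|\lesssim X$. This contradicts (A.12) once $t$ is below an absolute constant. ∎

## Appendix B. Proof of the lower bounds

**Arbitrary estimators.** This is the standard Assouad argument, and it applies to every admissible design. Take $2n$ disjointly supported, $L^2$-normalized translates $f_j$ of a fixed smooth bump rescaled to width $1/n$. Since $\operatorname{tr}L\le2$, some $n$ of them satisfy $(Lf_j,f_j)\le2/n$.

For small $c$, the kernels $cn^{-\beta-1/2}\sum\pm f_j$ built from these $n$ bumps lie in the unit ball of $H^\beta$. Changing one sign gives Kullback–Leibler divergence $O(n^{-2\beta-2}/\sigma^2)$. This is bounded for $n\asymp\sigma^{-1/(\beta+1)}$.

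By Assouad's lemma [14], bounded divergence between neighbors forces an expected number $\gtrsim n$ of wrong signs at some vertex. The worst-case error is therefore $\gtrsim n^{-2\beta}\asymp\sigma^{p(\beta)}$.

**Spectral filters.** Let $\phi_*=e^y$. Let $\chi_k$ be the indicator of $\{\zeta_k\operatorname{sign}c_k\le-1\}$, with $\operatorname{sign}0=1$. These are independent Bernoulli variables with an absolute mean $\pi_0>0$. When $\chi_k=1$, the bias and the noise in coordinate $k$ have the same sign. Writing $w_k=w(\lambda_k)$, we get
$$\|\hat\phi_w-\phi_*\|^2\ge\underbrace{\|E_0\phi_*\|^2+\sum_k\chi_k(1-w_k)^2c_k^2}_{Z_1(w)}+\underbrace{\sigma^2\sum_k\chi_k\frac{w_k^2}{\lambda_k}}_{Z_2(w)}.$$
Since $(1-w_k)^2+w_k^2\ge\frac12$, for every $t>0$,
$$\mathbb E\inf_w\|\hat\phi_w-\phi_*\|^2\gtrsim\|E_0\phi_*\|^2+\sum_{\lambda_k\le t}\min\{c_k^2,\sigma^2/t\}\ge\min\{T(t),\sigma^2/t\}.\tag{B.1}$$
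Theorem 3.1 and $\mathcal N(h)\le2/h$ give $T(t)\gtrsim t^3\ell^{-26}$. Taking $t=\sqrt\sigma$ proves the second bound in (3.2).

**Tikhonov filters.** Let $\ell=\log(1/\tau)$. For $x>\tau/\ell^6$ we have $w_\tau(x)\ge\frac12\ell^{-6(s+1)}$. Hence $\mathcal N(\tau/\ell^6)\le2\ell^{6(s+1)}d(\tau)$, and Theorem 3.1 yields
$$T(\tau)\gtrsim\frac{\tau}{\ell^{26+12s}(1+d(\tau))^2}\qquad(\tau\le t_0).\tag{B.2}$$

Set $t=\sigma^{2/3}$. If $d(t)\le\sigma^{-1/3}$, then (B.1) and (B.2) give the first bound in (3.2).

Otherwise, by continuity there is $\tau_0\in(t,2\sigma^{1/3}]$ with $d(\tau_0)=\sigma^{-1/3}$. As $\tau$ increases, $Z_1(w_\tau)$ increases and $Z_2(w_\tau)$ decreases. Thus, with $Z_i=Z_i(w_{\tau_0})$,
$$\inf_\tau\|\hat\phi_\tau-\phi_*\|^2\ge\min\{Z_1,Z_2\}.$$
Let $\bar Z_i$ be the value of $Z_i$ when every $\chi_k$ equals $1$; both values are finite. By (B.2) and Cauchy–Schwarz,
$$\bar Z_1\ge\tfrac14T(\tau_0)\gtrsim\frac{\sigma^{4/3}}{|\log\sigma|^{26+12s}},\qquad\bar Z_2\ge\frac{\sigma^2d(\tau_0)^2}{\operatorname{tr}L}\ge\tfrac12\sigma^{4/3}.$$

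We have $Z_i\le\bar Z_i$ and $\mathbb EZ_i\ge\pi_0\bar Z_i$. So each event $\{Z_i\ge\pi_0\bar Z_i/2\}$ has probability at least $\pi_0/2$. Increasing events of independent variables are positively correlated [6]. Both events therefore occur together with probability at least $\pi_0^2/4$. This completes the proof of (3.2).

A fixed multiple of $e^y$ lies in the unit ball of $H^\beta$. After rescaling $\sigma$, (3.2) and the bound for arbitrary estimators give all the lower bounds in Theorems 3.2 and 3.4. ∎

## Appendix C. Proof of the upper bounds

We repeatedly use Sobolev interpolation in the following form. If an orthogonal projection has norm at most $\epsilon$ from $H^m(\mathcal S)$ to $L^2(\mathcal S)$, then its norm from $H^\beta(\mathcal S)$ is $O(\epsilon^{\beta/m})$ for $0<\beta\le m$.

For the template (4.1), let $P$ be the projection onto $\operatorname{span}\{e_k:|k|<N\}$. Let $Q=I-P$ and $V=\operatorname{span}\{v_j\}$. For $v=\sum_ja_jv_j$, direct integration gives
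$$(v,e_k)=\frac{\sin\pi k}{\pi}\sum_j\frac{(-1)^ja_j}{k-j}=\frac{\sin\pi k}\pi\,\frac{q(k)}{k(k^2-n^2)},\tag{C.1}$$
where $q$ is a polynomial of degree at most two with $|q(j)|\ge n^2|a_j|$.

Let $H^m_{\rm ap}$ consist of the $f\in H^m(\mathcal S)$ with $f^{(l)}(1)+f^{(l)}(-1)=0$ for all $l<m$. Integration by parts gives
$$\sum_k|k|^{2m}|(f,e_k)|^2\lesssim\|f\|_{H^m}^2\qquad(f\in H^m_{\rm ap}).\tag{C.2}$$

### C.1. Tikhonov regularization

Use the design of Section 4.1 with $N$ large. It suffices to treat $\beta\le2$.

**Variance.** By (C.1) and the equivalence of norms on quadratic polynomials,
$$\|Qv\|^2\gtrsim N^{-6}\sum_{N<k<2N}|q(k)|^2\gtrsim N^{-5}\max_{|x|\le N}|q(x)|^2\gtrsim\frac{n^4}{N^5}\|v\|^2\ge N^{-2}\|v\|^2.$$
So the functions in (4.1) are linearly independent. Their dual basis in $\operatorname{ran}L$ consists of vectors $v_j^*\in QV$ with $\|v_j^*\|\lesssim N$, together with
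$$e_k^*=e_k-\sum_j(e_k,v_j)v_j^*.$$
For each $j$ we have $1/h_k\lesssim|k-j|\log N$. Therefore
$$\operatorname{tr}L^\dagger=\sum_k\frac{\|e_k^*\|^2}{h_k}+3\sum_j\|v_j^*\|^2\lesssim N^2\log N+N^2\sum_j\sum_{|k|<N}\frac{\log N}{|k-j|}\lesssim N^2\log^2N.$$

**Bias.** Any $\phi\in H^2$ can be written as $a_0+a_1y+\phi_0$, where $\phi_0\in H^2_{\rm ap}$ and all three parts are bounded by $C\|\phi\|_{H^2}$. The constant lies in $V$, and (C.2) gives $\|Q\phi_0\|\lesssim N^{-2}\|\phi\|_{H^2}$.

To approximate $y$, take $v=(-1)^n\sin(\pi ny)/(\pi n)\in V$. Direct integration gives
$$(y,e_k)=\frac{-\sqrt2\,i\sin\pi k}{\pi^2k^2},\qquad(v,e_k)=\frac{-\sqrt2\,i\sin\pi k}{\pi^2(k^2-n^2)}.$$
Hence $\|Q(y-v)\|^2\lesssim n^4N^{-7}\lesssim N^{-4}$. It follows that
$$\operatorname{dist}(\phi,\operatorname{ran}L)\lesssim N^{-2}\|\phi\|_{H^2}.$$

**Tradeoff.** The operator $L$ has finite rank. As $\tau\to0$, the error of $\hat\phi_\tau$ therefore converges, uniformly on the unit ball of $H^\beta$, to
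$$\operatorname{dist}(\phi_*,\operatorname{ran}L)^2+\sigma^2\operatorname{tr}L^\dagger\lesssim N^{-2\beta}+\sigma^2N^2\log^2N.$$
Take $N\asymp\sigma^{-1/(\beta+1)}$, and then $\tau$ small. This gives $\mathcal R_{\rm Tik}\lesssim\sigma^{p(\beta)}|\log\sigma|^2$. ∎

### C.2. General filters

Use the design of Section 4.2 with $J$ large. It suffices to treat $\beta\le3$. Let $P_i$ be the projection onto the block $I_i$, and $P_V$ the projection onto $V$. Then $L=\sum_i\eta_iP_i+\frac13P_V$.

**The repeated eigenvalues.** Every vector in $U_i=\operatorname{ran}P_i\cap V^\perp$ satisfies $L\psi=\eta_i\psi$, and $\dim U_i\ge|I_i|-3$. Since $\operatorname{rank}L\le2N+3$, at most $3(J+2)$ positive eigenvalues lie outside $\{\eta_0,\dots,\eta_J\}$. Since $P_V$ has rank three, each $\eta_i$ has multiplicity at most $|I_i|+3$.

For $i\ge2$, the eigenspace of $\eta_i$ is exactly $U_i$. Indeed, applying $P_i$ to $L\psi=\eta_i\psi$ gives $P_iP_V\psi=0$. The block $I_i$ has at least four elements, so (C.1) shows that $P_i$ is injective on $V$. Thus $P_V\psi=0$, and then $\psi\in\operatorname{ran}P_i$.

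**A spectral gap.** By (C.1), the functions in (4.1) are again linearly independent. So for $f=\sum_{|k|<N}\alpha_ke_k+v$ with $v\in V$,
$$(L^\dagger f,f)=\sum_k|\alpha_k|^2/h_k+3\|v\|^2\lesssim J\sum_k|k||\alpha_k|^2+\|v\|^2.\tag{C.3}$$
Let $U=\operatorname{ran}P\oplus\operatorname{span}\{Qv_0\}$, which has dimension $2N+1$. By (C.1) and (C.3),
$$\|Qv_0\|^2\asymp1/N,\qquad (L^\dagger Qv_0,Qv_0)\lesssim J^2.$$
Hence $(L^\dagger f,f)\lesssim NJ^2\|f\|^2$ on $U$. By the min-max principle, at least $2N+1$ eigenvalues of $L$ are at least $t:=c/(NJ^2)$. This fixes the constant in the filter.

By (C.1), $\|Q(v_{\pm1}+v_0)\|^2\lesssim N^{-3}$. For $f\perp U$, it follows that
$$(Lf,f)=\tfrac13\|P_Vf\|^2\lesssim N^{-3}\|f\|^2.$$
Thus every eigenvalue below $t$ is $O(N^{-3})$.

**Bias.** Let $\Pi$ be the projection onto the retained eigenspaces. We have
$$v_j^{(l)}(1)+v_j^{(l)}(-1)=\sqrt2(-1)^j(i\pi j)^l,\qquad l=0,1,2,$$
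which is an invertible system of Vandermonde type. So any $\phi$ with $\|\phi\|_{H^3}\le1$ equals $v+\phi_0$, with $v\in V$ and $\phi_0\in H^3_{\rm ap}$ both bounded.

The discarded spaces $U_i$, $i>J/2$, are orthogonal to $v$. By (C.2), they carry squared mass $O(2^{-3J})=O(N^{-3})$ of $\phi$. By the gap, (C.2) and (C.3), the squared mass of $\phi$ below $t$ is at most a constant times
$$\|Q\phi_0\|^2+N^{-3}\bigl(L^\dagger(v+P\phi_0),v+P\phi_0\bigr)\lesssim JN^{-3}.$$
Interpolation gives $\|(I-\Pi)\phi\|^2\lesssim JN^{-\beta}\|\phi\|^2_{H^\beta}$.

**Variance and tradeoff.** The reciprocals of the retained eigenvalues sum to at most
$$\frac{3(J+2)}t+\sum_{i\le J/2}\frac{|I_i|+3}{\eta_i}\lesssim NJ^3.$$
The error is therefore $O(JN^{-\beta}+\sigma^2NJ^3)$. Taking $N\asymp\sigma^{-2/(\beta+1)}$ gives $\mathcal R_{\rm filt}\lesssim\sigma^{p(\beta)}|\log\sigma|^3$. ∎

### C.3. Transient inputs and arbitrary estimators

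Use the design of Section 4.3. Before scaling, each input has energy $O(n)$ on any interval of length $4$. So the design is admissible for small $c$.

**The normal operator.** The operator $I-W^*W$ has symbol $1-(\xi^2/(\xi^2+n^2))^m$. It is convolution with $K_0(y)=n\tilde\pi_m(n|y|)e^{-n|y|}$, for a fixed polynomial $\tilde\pi_m$. By Poisson summation, the unscaled input $u_1$ contributes the integral kernel $\sum_{j\in\mathbb Z}K_0(y-y'+4j)$. The pulse $u_2$ contributes
$$\int_{-\infty}^{-1}\tilde a(y-v)\,\tilde a(y'-v)\,dv,$$
and $u_3$ contributes the reflection of this kernel.

Let $L_0$ and $H_-$ be the compressions to $L^2(\mathcal S)$ of $I-W^*W$ and $W^*\mathbf 1_{(-\infty,-1)}W$. The kernel of $H_-$ is the last integral with $a$ in place of $\tilde a$. Let $H_+$ be the reflection of $H_-$. In operator norm,
$$L/h=L_0+H_-+H_++O(e^{-n/4}).$$

**Smooth functions are nearly eigenvectors.** Suppose that $\phi\in H^m(\mathcal S)$ vanishes on $[\frac12,1]$, and extend it by zero. Then $\|H_+\phi\|\lesssim e^{-n/4}\|\phi\|$, and on $\mathcal S$,
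$$(L_0+H_-)\phi=\phi-W^*\mathbf 1_{(-1,\infty)}W\phi.$$
The value $W\phi(y)$ depends only on $\phi$ to the right of $y$, and $\phi\in H^m(-1,\infty)$. Hence $\|W\phi\|_{L^2(-1,\infty)}\le n^{-m}\|\phi^{(m)}\|$.

Reflection and a partition of unity now give $\|(L/h-I)\phi\|\lesssim n^{-m}\|\phi\|_{H^m}$ for every $\phi\in H^m(\mathcal S)$. Since $\|E_{h/2}\phi\|\le2\|(L/h-I)\phi\|$, interpolation yields
$$\|E_{h/2}\phi\|\lesssim n^{-\beta}\|\phi\|_{H^\beta}.$$

**Rates.** Spectral cut-off at $h/2$ has variance at most $4\sigma^2h^{-2}\operatorname{tr}L\lesssim\sigma^2n^2$. With $n\asymp\sigma^{-1/(\beta+1)}$, its error is $O(\sigma^{p(\beta)})$.

For Tikhonov regularization, take $\tau=hn^{-\beta/(s+1)}$. Then $1-w_\tau\lesssim n^{-\beta}$ above $h/2$, and the variance is at most $2\sigma^2/\tau^2$. The error is $O(n^{-2\beta}+\sigma^2n^{2+2\beta/(s+1)})$. Optimizing in $n$ completes the proof of Theorem 3.4.

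Finally, replace $u_2$ and $u_3$ by their $4$-periodizations. The new design is shift-invariant, and it is admissible for small $c$. Its second response agrees with the transient one on $[3,4]$, and its third agrees on $[0,1]$. The transient responses vanish on the rest of $\Omega$, for every kernel. So the cut-off estimator above can be computed from the periodic experiment by discarding the other observations of these two responses. This gives $\mathcal R_{\rm all}\lesssim\sigma^{p(\beta)}$ and completes the proof of Theorem 3.2. ∎
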